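# Testing Full Calibration with Many Classes: Three Regimes of Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Checking that a $K$-class probabilistic classifier is fully calibrated is usually thought to require exponentially many labels in $K$. The minimax theory for Hölder mis-calibration, developed for fixed $K$ and nearly uniform predictions, appears to support this view. We determine what happens in that model as $K$ grows, measuring both smoothness and calibration error in total variation.

At any fixed error $\varepsilon$, the sample complexity is polynomial in $K$, with two phase transitions in the smoothness $s$. It has order $\sqrt K/\varepsilon^2$ for $s>1$, order $K\log K$ for $1/2<s\le1$, and equals $K^{\Theta(\varepsilon^{-1/s})}$ for $s\le1/2$. In the middle regime, order $K\log K$ labels also suffice to estimate the calibration error and to learn the entire calibration map. The reason is a structure theorem: each conditional class probability essentially depends on a bounded number of the $K$ predicted probabilities. Polynomial bounds continue to hold for every classifier whose logits are independent given a latent class, whatever their laws.

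## 1 Introduction

Modern classifiers assign probabilities to thousands of classes. Write $Z$ for the vector of predicted probabilities and $Y$ for the one-hot label. The classifier is *fully calibrated* if $\mathbb E[Y\mid Z]=Z$. This property lets a user treat $Z$ as the law of the label in every downstream decision.

Lee, Huang, Hassani and Dobriban (2023) found the minimax rate for testing this property. They assume that the residual $\mathbb E[Y\mid Z=z]-z$ is $s$-Hölder and that $Z$ has a density bounded above and below. For fixed $K$, detecting a calibration error $\varepsilon\to0$ then takes order $\varepsilon^{-2-(K-1)/(2s)}$ observations, which their binned test T-Cal attains. Its coarsest nontrivial partition has $2^{K-1}$ cells, and its statistic is zero unless two predictions share a cell. Accordingly, their image experiments test only the confidence of the top class.

A theory for fixed $K$ does not say whether this exponential cost is intrinsic. We show that it is not. Our contributions are as follows.

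- **The sample complexity for many classes (Theorem 1).** Under the same density assumption, for small fixed $\varepsilon$ and large $K$:

| Smoothness | Labels necessary and sufficient |
|---|---|
| $s>1$ | $\Theta(\sqrt K/\varepsilon^2)$ |
| $1/2<s\le 1$ | $\Theta_\varepsilon(K\log K)$ |
| $0<s\le 1/2$ | $K^{\Theta(\varepsilon^{-1/s})}$ |

- **Explicit tests (Theorems 2 and 5).** For $s>1$, two elementary statistics suffice. For $1/2<s\le1$, we bin each class along a few coordinates chosen from the data. This estimates the full calibration error in polynomial time for fixed $\varepsilon$.

- **A structure theorem (Theorem 4).** For $s>1/2$, the calibration map is close to a map whose coordinates each read a bounded number of predictions. The threshold $1/2$ is sharp.

- **Confident classifiers (Theorem 6 and Corollary 7).** We replace the density assumption by closeness to an unknown mixture of laws with independent logits. We obtain polynomial bounds for testing, estimation and recalibration. For a model of a classifier with 75% confidence, the sharp order is $K^2\log K$ when $1/2<s\le1$.

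There are two main takeaways.

- **Full calibration need not be abandoned because $K$ is large.** Its cost is controlled by the number of distinguishable calibration maps, and the logarithm of this number can be far smaller than the number of bins.

- **Smoothness has a different role when $K$ is large.** For fixed $K$, the rate varies continuously with $s$. Here the dependence on $K$ jumps at $s=1/2$ and at $s=1$.

Our results concern growth in $K$. For $s\le1$ the dependence on $\varepsilon$ is severe, and we prove that no bound can be polynomial in both $K$ and $1/\varepsilon$. We report no experiments.

### 1.1 Related Works

**Calibration with Many Classes.** Gopalan, Hu and Rothblum (2024) show that, for arbitrary distributions of predictions, detecting a constant distance from calibration needs exponentially many samples. Some distributional assumption is therefore necessary. Polynomial sample sizes are available for weaker notions, including class-wise calibration (Kull et al., 2019), decision calibration (Zhao et al., 2021), and the projected smooth calibration of Gopalan et al. We keep the full notion. Sun et al. (2024) give confidence intervals for the calibration error with $K$ fixed.

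**Junta Theorems.** A junta is a function of few coordinates. Friedgut (1998) proved that Boolean functions with small total influence are close to juntas. Austin (2016) and Benjamini et al. (2016) obtained coordinatewise versions for Lipschitz maps between cubes and grids. These are the closest precedents for Theorem 4. The exponent $1/2$ comes from Bourgain's (2002) theorem on noise sensitivity, which Khot and Naor (2006) applied to $L_1$-valued maps. Our Lemma 10 is a variant of Bourgain's theorem, with a short proof. It is homogeneous in the measure of the set, which lets us treat class probabilities of very different sizes.

**Learning and Testing in High Dimension.** Passing from noise stability to low degree follows Klivans, O'Donnell and Servedio (2004) and Blais, O'Donnell and Wimmer (2010). Eskenazis, Ivanisvili and Streck (2022) use juntas to bound metric entropy, and Bizeul and Klartag (2025) study the entropy of scalar Euclidean-Lipschitz functions. Our $\sqrt K$ lower bound adapts Paninski (2008), and our recalibration rule is the minimum-distance method of Yatracos (1985). A distance cutoff like the one in Appendix A.6 is used by Liu (2026) for Lipschitz operators.

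### 1.2 Notations

We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|_2$ for the Euclidean norm, and $e_k$ for the standard basis. The simplex in $\mathbb R^K$ is $\Delta$, and $\nu$ is the uniform law on it. The maps $\operatorname{sign}$ and $\operatorname{clip}$ act coordinatewise, where $\operatorname{sign}(0)=1$ and $\operatorname{clip}$ projects onto $[-1,1]$.

Positive constants $c,C,\varepsilon_0$ depend only on the parameters $s,L,\alpha,\beta,\nu_l,\nu_u$ below, and may change between occurrences. They never depend on $K$ or $\varepsilon$.

## 2 Definitions and Setup

We observe i.i.d. pairs $(Z_t,Y_t)\in\Delta\times\{e_1,\dots,e_K\}$, $t\in[n]$, with $K\ge2$. Let $\mu$ be the law of $Z$. The calibration map, the residual and the expected calibration error are
$$F(z)=\mathbb E[Y\mid Z=z],\qquad r(z)=F(z)-z,\qquad \mathrm{ECE}=\mathbb E\|r(Z)\|.$$

**Hölder Continuity.** When $K$ varies, the norm used to define smoothness matters. We use the norm that defines the ECE. Let $\mathcal H(s,L)$ consist of maps $r:\Delta\to\mathbb R^K$ such that $z+r(z)\in\Delta$ for all $z$, and:

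- for $s\le1$, $\|r(z)-r(z')\|\le L\|z-z'\|^s$ for all $z,z'$;
- for $s>1$ and $\ell=\lceil s\rceil-1$, the derivatives of orders $1,\dots,\ell$ along $\Delta$ have norm at most $L$, and the last is $(s-\ell)$-Hölder with constant $L$. Operator norms are induced by $\ell_1$.

Arbitrary label noise, meaning $F(z)=Az$ with $A$ column-stochastic, has a constant $L$ independent of $K$. So does a bounded reweighting of the class priors. For fixed $K$, these classes agree with those of Lee et al. up to a $K$-dependent change of $L$.

**Assumption 2.1 (Bounded density).** We have $\nu_l\le d\mu/d\nu\le\nu_u$, where $0<\nu_l\le1\le\nu_u$ do not depend on $K$.

**Hypothesis Testing.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n^*(K,\varepsilon)$ be the least $n$ for which a possibly randomized test has the following two properties.

1. It rejects with probability at most $\alpha$ under every calibrated law.
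2. It rejects with probability at least $1-\beta$ whenever Assumption 2.1 holds, $r\in\mathcal H(s,L)$, and $\mathrm{ECE}\ge\varepsilon$.

## 3 Calibration Tests for Many Classes

### 3.1 Three Regimes

**Theorem 1 (Sample complexity).** For every $\varepsilon\le\varepsilon_0$ there is $K_0(\varepsilon)$ such that the following hold for $K\ge K_0(\varepsilon)$.

(a) If $s>1$, then
$$c\sqrt K/\varepsilon^2\le n^*(K,\varepsilon)\le C\sqrt K/\varepsilon^2.$$

(b) If $1/2<s\le1$, then
$$c\,\varepsilon^{-2}K\log K\le n^*(K,\varepsilon)\le(1/\varepsilon)^{C\varepsilon^{-1/s}}K\log K.$$

(c) If $0<s\le1/2$, then
$$K^{c\varepsilon^{-1/s}}\le n^*(K,\varepsilon)\le K^{C\varepsilon^{-1/s}}.$$

The lower bounds hold even when $\mu=\nu$ is known. Appendix A.7 assembles the theorem from the results below.

### 3.2 A Test with Fewer Labels than Classes

Put $\xi_t=Y_t-Z_t$ and $\lambda=(\nu_l/\nu_u)^2/16$. Define
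$$U=\sum_{t\ne t'}\langle\xi_t,\xi_{t'}\rangle,\qquad V=\sum_{t\ne t'}\langle Z_t,Z_{t'}\rangle,\qquad M=\frac1n\sum_{t,k}\xi_{tk}\,1\{KZ_{tk}\le\lambda\}.$$
Up to scaling, $U$ is the T-Cal statistic with one bin. The statistic $M$ checks whether classes declared unlikely occur too often.

**Theorem 2 (Test for $s>1$).** Reject if $U>2\sqrt{V/\alpha}$ or $M>\sqrt{2/(\alpha n)}$.

1. **Level.** Every calibrated law is rejected with probability at most $\alpha$.
2. **Power.** Let $s>1$ and $\gamma=\min(s,2)-1$. Suppose Assumption 2.1 holds, $r\in\mathcal H(s,L)$, and $\mathrm{ECE}\ge\varepsilon$. If $K\ge C\varepsilon^{-2/\gamma}$ and $n\ge C\sqrt K/\varepsilon^2$, the power is at least $1-\beta$.

The proof, in Appendix A.1, uses the constraint $F\ge0$ in an essential way.

### 3.3 The Structure of Hölder Calibration Maps

For a positive vector $W$, write $N(W)=W/\sum_iW_i$. We say that $Z$ has *independent logits* if $Z=N(W)$ with independent positive $W_i$. The uniform law is the case of standard exponential $W_i$.

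A table $w\in(0,\infty)^{K\times Q}$, with $Q\ge2$, defines
$$Z_w(x)=N(w_{1,x_1},\dots,w_{K,x_K}),\qquad x\in[Q]^K.$$
For uniform $x$, we call the law of $Z_w(x)$ a *$Q$-level law*.

Let $x^R$ be obtained from $x$ by independently redrawing the coordinates in $R$. We write $R\sim\tau$ when $R$ contains each coordinate independently with probability $\tau$. A map $\phi:[Q]^K\to\Delta$ is *stable* if
$$\mathbb E_{x,R\sim\tau}\|\phi(x)-\phi(x^R)\|\le\Lambda\tau^s\quad\text{for all }\tau\in(0,1],\qquad \Lambda=4(1+L).\tag{1}$$

**Lemma 3 (Reduction to a finite cube).**

(a) Let $Z=N(W)$ have independent logits, and let $x_i\in[Q]$ be the quantile bin of $W_i$, with ties broken at random. Some table $w$ satisfies $\mathbb E\|Z-Z_w(x)\|\le2K/Q$. If $\mathbb EW_i^2\le\kappa(\mathbb EW_i)^2<\infty$ for all $i$, the bound may be replaced by $6\sqrt{\kappa/Q}$.

(b) If $s\le1$ and $r\in\mathcal H(s,L)$, then $F\circ Z_w$ is stable for every table $w$.

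**Theorem 4 (Structure and entropy).** Let $s\le1$, $\eta\in(0,1/2]$, and $D=\lceil(\Lambda/\eta)^{1/s}\rceil$. There is a finite family $\mathcal G$ of maps $[Q]^K\to\mathbb R^K$ such that every stable $\phi$ satisfies $\mathbb E\|\phi(x)-g(x)\|\le11\eta$ for some $g\in\mathcal G$.

(a) The family can be chosen with $\log|\mathcal G|\le(KQ)^{CD}$.

(b) If $s>1/2$, it can be chosen with
$$\log|\mathcal G|\le K\big(Q^{CD}\log K+Q^{CD^2}\big),$$
and with every coordinate $g_k$ depending on at most $Q^{CD}$ coordinates of $x$.

See Appendices A.2 and A.3 for the proofs.

### 3.4 Sparse Binning

Theorem 4 suggests binning each class along its own few coordinates.

**Algorithm 1 (Sparse binned calibration error).** The inputs are the sample and integers $Q,j$.

1. Draw independent $S_t\sim\mathrm{Gamma}(K,1)$.
2. Split $[0,\infty)$ into $Q$ intervals of equal standard exponential probability. Let $x_{ti}$ be the index of the interval containing $S_tZ_{ti}$.
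3. Return
$$\widehat E_{Q,j}=\sum_{k=1}^K\ \max_{|J|\le j}\ \sum_{v\in[Q]^J}\Big|\frac1n\sum_{t:\,x_{t,J}=v}(Y_{tk}-Z_{tk})\Big|.$$

Restricting the maximum to $J=\{k\}$ gives a version of the usual binned class-wise error. A bounded number of additional coordinates recovers the full error.

**Theorem 5 (Sparse binning).** Let $1/2<s\le1$ and $\varepsilon\le1/2$. There are $Q\le C\varepsilon^{-2/s}$ and $j\le(1/\varepsilon)^{C\varepsilon^{-1/s}}$ such that, for
$$n\ge CK(j\log K+Q^j)/\varepsilon^2,$$
the following hold with probability at least $1-\min(\alpha,\beta)$.

1. **Validity.** For any law of $(Z,Y)$, $\widehat E_{Q,j}\le\mathrm{ECE}+\varepsilon/3$.
2. **Accuracy.** Under Assumption 2.1 and $r\in\mathcal H(s,L)$, also $\widehat E_{Q,j}\ge\mathrm{ECE}-\varepsilon/3$.

Rejecting when $\widehat E_{Q,j}>\varepsilon/2$ therefore gives a test. The proof is in Appendix A.4.

## 4 Beyond Nearly Uniform Predictions

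For large $K$, Assumption 2.1 describes a classifier with little confidence. We now allow confident, sparse and discrete predictions. Let $\mathcal M(m,Q,\delta)$ be the set of laws within Wasserstein-1 distance $\delta$, for the $\ell_1$ cost, of a mixture of $m$ laws that are each $Q$-level.

**Theorem 6 (Estimation and recalibration).** Let $s\le1$, $\varepsilon\le1/2$, and $d=\lceil\varepsilon^{-1/s}\rceil$. Suppose that either
$$n\ge m(KQ)^{Cd},\qquad\text{or}\qquad s>\tfrac12\ \text{ and }\ n\ge mK\big(Q^{Cd}\log K+Q^{Cd^2}\big).$$
There are estimators $\widehat E$ and $\widehat F:\Delta\to\Delta$, which do not use $\mu$, such that the following hold with probability at least $1-\min(\alpha,\beta)$.

1. **Validity.** For any law of $(Z,Y)$, $\widehat E\le\mathrm{ECE}+\varepsilon/3$.
2. **Accuracy.** If $\mu\in\mathcal M(m,Q,c\varepsilon^{1/s})$ and $r\in\mathcal H(s,L)$, then
$$|\widehat E-\mathrm{ECE}|\le\varepsilon/3,\qquad\int\|\widehat F-F\|\,d\mu\le\varepsilon/3.$$

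By Jensen's inequality, the recalibrated prediction $\widehat F(Z)$ then has full calibration error at most $\varepsilon/3$. These estimators search a finite net, and we make no claim of computational efficiency for them.

**Corollary 7 (Conditionally independent logits).** Let $s\le1$. Suppose the logits are independent given a latent variable with $m$ values. Then the conclusions of Theorem 6 hold with:

(a) $n=mK^{C\varepsilon^{-1/s}}$ when $K\ge1/\varepsilon$, whatever the laws of the logits;

(b) $n=C(\varepsilon,\kappa)\,mK\log K$ when $s>1/2$ and each component satisfies the moment condition of Lemma 3(a).

The proofs are in Appendix A.5. Part (b) includes Gaussian logits with arbitrary means and variances at most $\sigma^2$, with $\kappa=e^{\sigma^2}$. It also includes Dirichlet laws with parameters bounded away from zero. The latent variable may be the true class, in which case $m=K$.

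As an example, let $\mu_\star$ be the law of $(3e_J+Z')/4$, with $J$ uniform on $[K]$ and $Z'\sim\nu$ independent. Write $Z'=W/S$, where $W$ is standard exponential and $S=\sum_iW_i$. The prediction is $N(W+3Se_J)$, whose mean distance from $N(W+3Ke_J)$ is at most $2/\sqrt K$. Lemma 3 and Theorem 6 thus give $O_\varepsilon(K^2\log K)$ labels for $1/2<s\le1$ and large $K$. The next section shows that this order is necessary.

## 5 Lower Bounds for Detecting Mis-calibration

**Theorem 8 (Lower bounds).** Let $\varepsilon\le\varepsilon_0$ and $K\ge C$, and suppose $\mu=\nu$ is known. Any test with level $\alpha$ and power $1-\beta$ against $\{r\in\mathcal H(s,L):\mathrm{ECE}\ge\varepsilon\}$ requires the following sample sizes.

(a) For $s>1$, $n\ge c\sqrt K/\varepsilon^2$.

(b) For $s\le1$, $n\ge cK\log K/\varepsilon^2$. If instead $\mu=\mu_\star$, then $n\ge cK^2\log K/\varepsilon^2$.

(c) For $s\le1$ and every integer $D\ge2$ with $\varepsilon D^{\min(s,1/2)}K^{(s-1/2)_+}\le c$,
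$$n\ge cK^{-1/2}(cK/D)^{D/2}.$$

The proof is in Appendix A.6.

**Remark 1 (Dependence on accuracy).** In part (c), take $D$ to be a small multiple of $\varepsilon^{-1/s}$ and $K$ a large multiple of $D$. This gives $n^*\ge\exp(c\varepsilon^{-1/s})$ for every $s\le1$. Hence no upper bound is polynomial in both $K$ and $1/\varepsilon$.

**Remark 2 (Testing and learning).** For fixed $K$, testing has a faster rate than learning $F$. For $1/2<s\le1$ and growing $K$, Theorems 6 and 8 show that both have sample complexity $\Theta_\varepsilon(K\log K)$.

## 6 Conclusion

We determined how the cost of testing full calibration grows with the number of classes, at every Hölder smoothness. The growth is sublinear for $s>1$, nearly linear for $1/2<s\le1$, and polynomial with exponent of order $\varepsilon^{-1/s}$ for $s\le1/2$.

Three questions remain open: the sharp dependence on $\varepsilon$ in the middle regime, nearly linear bounds for strongly dependent logits, and efficient algorithms in the generality of Theorem 6.

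## Appendix A: Proofs

### A.1 Proof of Theorem 2

**Overview of the proof.** We expand $r_k$ around the face $z_k=0$, where it is nonnegative. The slope is nearly deterministic. The statistic $U$ detects the slopes, and $M$ detects the values on the faces.

**Lemma 9.** If $\varphi:\Delta\to\mathbb R$ is $\gamma$-Hölder with constant $H$, where $\gamma\le1$, then $\mathbb E_\nu|\varphi-\mathbb E_\nu\varphi|\le CHK^{-\gamma/2}$.

*Proof.* Put $\rho=K^{-1/2}$ and $\tilde\varphi(z)=\inf_{y\in\Delta}\{\varphi(y)+H\rho^{\gamma-1}\|z-y\|\}$. This function is $H\rho^{\gamma-1}$-Lipschitz on $\mathbb R^K$ and within $H\rho^\gamma$ of $\varphi$ on $\Delta$.

Write $Z=W/S$ with standard exponential $W_i$. Then $\mathbb E\|Z-W/K\|=\mathbb E|1-S/K|\le\rho$. The Efron–Stein inequality gives $\operatorname{Var}\tilde\varphi(W/K)\le H^2\rho^{2\gamma}$. The triangle inequality finishes the proof. ∎

**Level.** Under calibration and given the predictions, the $\xi_t$ are independent and centered, with covariances $\Sigma_t\preceq\operatorname{diag}(Z_t)$. Thus $U$ is centered, with variance $2\sum_{t\ne t'}\operatorname{tr}(\Sigma_t\Sigma_{t'})\le2V$. The statistic $M$ averages $n$ independent centered variables in $[-1,1]$. By Chebyshev's inequality, each rejection event has probability at most $\alpha/2$.

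**Expansion.** Write $Z=Z_ke_k+(1-Z_k)Z^{(k)}$, with $Z^{(k)}$ on the face $z_k=0$. Under $\nu$, the vector $Z^{(k)}$ is uniform on that face and independent of $Z_k$. Define
$$R_k=r_k(Z^{(k)})=F_k(Z^{(k)})\ge0,\qquad A_k(y)=[r'(y)(e_k-y)]_k,\qquad b_k=\mathbb E_\nu A_k(Z^{(k)}).$$
The derivative $r'$ is bounded by $L$ and is $\gamma$-Hölder with constant $L$. Hence $A_k$ is $\gamma$-Hölder with constant $4L$, and Taylor's formula gives
$$|r_k(Z)-R_k-Z_kA_k(Z^{(k)})|\le L(2Z_k)^{1+\gamma}.$$
Applying Lemma 9 on each face, we obtain
$$r_k(Z)=R_k+b_kZ_k+\omega_k,\qquad \omega:=\nu_u\sum_k\mathbb E_\nu|\omega_k|\le CK^{-\gamma/2}.$$

**Power.** Let $\rho=\sum_k\mathbb E_\nu R_k$, $b=K^{-1}\sum_k|b_k|$, and $\bar r=\mathbb E_\mu r(Z)$. We have $\lambda/4\le\nu(KZ_k\le\lambda)\le\lambda$. Assumption 2.1, nonnegativity of $R_k$, and independence under $\nu$ give
$$\varepsilon\le\nu_u(\rho+b)+\omega,\qquad\|\bar r\|\ge\nu_lb-\nu_u\rho-\omega,\qquad\mathbb EM\ge\frac{\nu_l\lambda\rho}4-\nu_u\lambda^2b-\omega.$$
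The condition on $K$ makes $\omega$ a sufficiently small multiple of $\varepsilon$.

If $b<2\nu_u\rho/\nu_l$, then $\mathbb EM\ge\nu_l\lambda\rho/8-\omega\ge c\varepsilon$. Chebyshev's inequality gives the required power.

Otherwise $\|\bar r\|\ge\nu_lb/2-\omega\ge c\varepsilon$, so $|\bar r|_2^2\ge c\varepsilon^2/K$. Since $\mathbb E\xi\xi^\top\preceq2\operatorname{diag}(\bar r+2\mathbb EZ)$, this matrix has Frobenius norm at most $\sigma:=2|\bar r|_2+4\nu_u/\sqrt K$. Therefore
$$\mathbb EU=n(n-1)|\bar r|_2^2,\qquad\operatorname{Var}U\le2n^2\sigma^2+4n^3\sigma|\bar r|_2^2,\qquad\mathbb EV\le n^2\sigma^2.$$
The condition on $n$ makes $n|\bar r|_2^2/\sigma$ exceed any prescribed constant. Chebyshev's inequality for $U$ and Markov's inequality for $V$ complete the proof. ∎

### A.2 Proof of Lemma 3

**(a)** Write $W_i=q_i(u_i)$, with $q_i$ nondecreasing and $u_i$ independent uniform variables, so that $x_i=\lceil Qu_i\rceil$. Draw a random table $w_{i,l}=q_i(u_{i,l})$, with independent $u_{i,l}$ uniform on the $l$th bin. Given $x$, the variables $u_i'=u_{i,x_i}$ are independent copies of the $u_i$. It suffices to bound the error averaged over this table.

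Replace $u_i$ by $u_i'$ one coordinate at a time. Each intermediate vector has the original law. At step $i$, condition on the sum $S$ of the other weights. The prediction moves by $2|\zeta(u_i)-\zeta(u_i')|$, where $\zeta=q_i/(q_i+S)$ is nondecreasing with values in $[0,1]$. Summing the oscillations over the bins gives $\mathbb E|\zeta(u_i)-\zeta(u_i')|\le1/Q$. This proves the first bound.

Treating the last bin separately gives
$$\mathbb E|\zeta(u_i)-\zeta(u_i')|\le\frac{\zeta(1-1/Q)}Q+2\mathbb E[\zeta\,1\{x_i=Q\}]\le3\sqrt{\mathbb E\zeta^2/Q}.$$
Put $a=\mathbb E\zeta/\mathbb EW_i$. The increasing functions $y/(y+S)$ and $ay$ cross once on $(0,\infty)$, at a common value $y_0$, and the first is larger before the crossing. Thus $(\zeta-aW_i)(\zeta+aW_i-2y_0)\le0$. Taking expectations gives
$$\mathbb E\zeta^2\le a^2\mathbb EW_i^2\le\kappa(\mathbb E\zeta)^2.$$
After averaging over $S$, step $i$ costs at most $6\sqrt{\kappa/Q}\,\mathbb EZ_i$. Summing over $i$ proves the second bound.

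**(b)** The vectors $Z=Z_w(x)$ and $Z'=Z_w(x^R)$ are proportional outside $R$. Hence
$$\|Z-Z'\|\le2\sum_{i\in R}(Z_i+Z_i').\tag{2}$$
Each of $Z$ and $Z'$ is independent of $R$, so the right side has mean $4\tau$. Jensen's inequality gives $\mathbb E\|F(Z)-F(Z')\|\le4\tau+L(4\tau)^s\le\Lambda\tau^s$. ∎

### A.3 Proof of Theorem 4

**Overview of the proof.** We approximate each level set of each $\phi_k$ by a polynomial threshold in few variables. Dependence on many weak variables produces fluctuations of order $\sqrt\tau$ under resampling. Stability with $s>1/2$ rules these out. We then sum over levels and count.

Every $h:[Q]^K\to\mathbb R$ has an orthogonal Efron–Stein decomposition $h=\sum_{T\subseteq[K]}h_T$. Its degree is the largest $|T|$ with $h_T\ne0$. We use two standard facts (O'Donnell, 2014, Chapters 8 and 10). For fixed $R$,
$$\mathbb E[h(x)g(x^R)]=\sum_{T\cap R=\emptyset}\mathbb E[h_Tg_T].\tag{3}$$
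For a function of degree at most $D$ in independent uniform $[Q]$-valued variables, and $q\ge2$, hypercontractivity gives
$$\|g\|_{L^q}\le(qQ)^{D/2}\|g\|_{L^2}.\tag{4}$$

For $A\subseteq[Q]^K$, put $\mathrm{NS}_\tau(A)=\mathbb P_{x,R\sim\tau}(1_A(x)\ne1_A(x^R))$. Let $\mathcal A(j)$ consist of the sets $\{p>1/2\}$, where $p$ has degree at most $D$ and depends on at most $j$ coordinates.

**Lemma 10.** Some $\widehat A\in\mathcal A(K)$ satisfies $\mathbb P(A\triangle\widehat A)\le4\,\mathrm{NS}_{1/D}(A)$. For every even $q\ge2$ and $\tau\in(0,1]$, some $\widehat A\in\mathcal A(\lceil D/\tau\rceil)$ satisfies
$$\mathbb P(A\triangle\widehat A)\le4\,\mathrm{NS}_{1/D}(A)+4H\tau^{-1/2}\,\mathrm{NS}_\tau(A)^{1-1/q}\,\mathbb P(A)^{1/q},$$
where $H=(qQ)^{D/2}\sqrt{D+q}$.

*Proof.* Let $h=1_A$ and $a=\mathbb P(A)$. By (3),
$$\mathrm{NS}_\tau(A)=2\sum_T\big(1-(1-\tau)^{|T|}\big)\mathbb Eh_T^2.$$
Thus $\sum_{|T|>D}\mathbb Eh_T^2\le\mathrm{NS}_{1/D}(A)$. Also, $\mathbb P(A\triangle\{p>1/2\})\le4\mathbb E(h-p)^2$ for every $p$. Taking $p=\sum_{|T|\le D}h_T$ proves the first claim.

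For the second, let $\iota_i=\sum_{T\ni i,\,|T|\le D}\mathbb Eh_T^2$ and $J=\{i:\iota_i>\tau a\}$. Since $\sum_i\iota_i\le Da$, we have $|J|\le D/\tau$. Set
$$p=\sum_{T\subseteq J,\ |T|\le D}h_T,\qquad g=\sum_{T\not\subseteq J,\ |T|\le D}h_T.$$
It remains to bound $\mathbb Eg^2$.

Let $R$ contain each coordinate outside $J$ independently with probability $\tau$, and write $\partial g=g(x)-g(x^R)$. By (3),
$$\mathbb E[\partial h\,\partial g]=2\sum_{T\not\subseteq J,\ |T|\le D}\big(1-(1-\tau)^{|T\setminus J|}\big)\mathbb Eh_T^2\ge2\tau\,\mathbb Eg^2.$$
Similarly, $\mathbb P(\partial h\ne0)=\mathbb E(\partial h)^2\le\mathrm{NS}_\tau(A)$.

Given $R$, the function $\partial g$ has degree at most $D$ in the original and redrawn variables. Its second moment is at most $2X$, where $X=\sum_{i\in R}\iota_i$. The variable $X$ is a sum of independent terms in $[0,\tau a]$, with $\mathbb EX\le\tau Da$. Expand $X^{q/2}$, and observe that each successive index is either new or repeats an earlier one. This gives
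$$\mathbb EX^{q/2}\le\prod_{l=0}^{q/2-1}(\tau Da+l\tau a)\le[\tau a(D+q)]^{q/2}.$$
By (4), $\|\partial g\|_{L^q}\le H\sqrt{2\tau a}$. Since $|\partial h|\in\{0,1\}$, Hölder's inequality yields
$$2\tau\,\mathbb Eg^2\le\mathrm{NS}_\tau(A)^{1-1/q}H\sqrt{2\tau a}.$$
Finally, $a^{1/2}\le a^{1/q}$. ∎

**Summing over levels.** Put $A_{k,t}=\{\phi_k>t\}$ for $t>0$. The layer-cake formula and (1) give
$$\sum_k\int_0^\infty\mathbb P(A_{k,t})\,dt=1,\qquad\sum_k\int_0^\infty\mathrm{NS}_\tau(A_{k,t})\,dt\le\Lambda\tau^s.$$
Let $e_k(t)=\min_{\widehat A\in\mathcal A(j)}\mathbb P(A_{k,t}\triangle\widehat A)$. With $j=K$, Lemma 10 gives $\sum_k\int e_k\le4\Lambda D^{-s}\le4\eta$.

If $s>1/2$, fix an even $q$ with $s(1-1/q)>1/2$. For $j=\lceil D/\tau\rceil$, Lemma 10 and Hölder's inequality over $(k,t)$ give
$$\sum_k\int e_k\le4\eta+4H\Lambda\,\tau^{s(1-1/q)-1/2}.$$
Since $1/\eta\le D$, choosing $\tau=Q^{-CD}$ makes this at most $8\eta$, with $j\le Q^{CD}$.

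**Keeping few levels.** Partition $(0,\infty)$ into the intervals $I_l=[(1+\eta)^l,(1+\eta)^{l+1})$, $l\in\mathbb Z$. Choose $t_{k,l}\in I_l$ at which $e_k$ is at most its average on $I_l$. Let $\widehat A_{k,l}\in\mathcal A(j)$ attain $e_k(t_{k,l})$. Pointwise,
$$\Big|\phi_k-\sum_l|I_l|\,1\{\phi_k>t_{k,l}\}\Big|\le\eta\phi_k.$$
So the map with coordinates $\sum_l|I_l|1_{\widehat A_{k,l}}$ is within mean distance $9\eta$ of $\phi$.

Let $\pi_k=\max(\mathbb E\phi_k,1/K)$, so that $\sum_k\pi_k\le2$. Dropping the intervals contained in $(0,\eta\pi_k]$ costs at most $2\eta$ in total. For $t\ge2Q^j\pi_k$, Markov's inequality gives $\mathbb P(A_{k,t})\le Q^{-j}/2$. Every nonempty member of $\mathcal A(j)$ has probability at least $Q^{-j}$, so the empty set is an optimal choice at these levels.

For each $k$, there remain at most $M_0\le Cj\eta^{-1}\log(Q/\eta)$ consecutive levels. The first has at most $CK/\eta$ possible indices. Let $\mathcal G$ contain all maps of this form.

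**Counting.** Functions of degree at most $D$ in $j$ given coordinates form a space of dimension at most $(jQ)^D$. That dimension bounds the VC dimension of their threshold sets. Sauer's lemma on $Q^j$ points gives $\log|\mathcal A(j)|\le j\log K+(jQ)^{D+1}$. Therefore
$$\log|\mathcal G|\le K\log(CK/\eta)+KM_0\big(j\log K+(jQ)^{D+1}\big).$$
Taking $j=K$ proves (a). Taking $j\le Q^{CD}$ proves (b), since each $g_k$ depends on at most $M_0j$ coordinates. ∎

### A.4 Proof of Theorem 5

We use the following inequality, valid for any vectors $y,u$:
$$\langle y,\operatorname{sign}u\rangle\ge\|y\|-2\|y-u\|.\tag{5}$$

The statistic $\widehat E_{Q,j}$ is the maximum of $n^{-1}\sum_t\langle\xi_t,h(x_t)\rangle$ over maps $h:[Q]^K\to\{\pm1\}^K$ whose coordinates each depend on at most $j$ variables. There are at most $\exp\{K(j\log K+Q^j)\}$ such maps, and the summands lie in $[-2,2]$.

Put $\eta=c\varepsilon$. By Hoeffding's inequality and a union bound, all these averages are within $\eta$ of their means with the stated probability. Each mean is $\mathbb E\langle r(Z),h(x)\rangle\le\mathrm{ECE}$. This proves validity.

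Under $\nu$, the variables $SZ_i$ are independent standard exponentials. Take $Q=\lceil72\eta^{-2/s}\rceil$. Lemma 3(a), with $\kappa=2$, supplies a table with $\mathbb E_\nu\|Z-Z_w(x)\|\le\eta^{1/s}$.

Both $F\circ Z_w$ and $Z_w$ are stable. Apply Theorem 4(b) to each, and let $u$ be the difference of the approximants. Its coordinates depend on at most $j=Q^{CD}$ variables, and
$$\mathbb E_\mu\|r(Z)-u(x)\|\le\nu_u(22+L)\eta.$$
Taking $h=\operatorname{sign}u$ and using (5) proves accuracy when $c$ is small enough. ∎

### A.5 Proofs of Theorem 6 and Corollary 7

**Overview of the proof.** We build one net that works for every admissible $\mu$. Its members are themselves Hölder, so the approximation survives Wasserstein perturbations. The mixture components never need to be identified.

Put $\eta=c\varepsilon$ and $\delta=\eta^{1/s}$.

**Rounding tables.** Sort the $KQ$ numbers $\log w_{i,l}$. Shrink each consecutive gap larger than $\log(K/\delta)$ to that length. For any $x$, the weights separated from the largest selected weight by such a gap have total normalized mass at most $\delta$, both before and after. The other weights keep their ratios. As in (2), $Z_w(x)$ changes by at most $4\delta$.

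Next, shift the smallest logarithm to zero and round down to multiples of $\delta$. This changes $Z_w(x)$ by at most $2\delta$. The number of resulting tables is at most $\exp\{CKQ\log(KQ/\delta)\}$.

**The net.** For each rounded table $w$ and $r\in\mathcal H(s,L)$, choose an approximant $g_w(r)\in\mathcal G$ of $F\circ Z_w$. For every $m$-tuple of rounded tables, and every value attained by $(g_{w_1}(r),\dots,g_{w_m}(r))$, keep one residual attaining it. Add the zero residual, and call the resulting set $\mathcal N$. Then
$$\log|\mathcal N|\le m\log|\mathcal G|+CmKQ\log(KQ/\delta).$$

Let $\mu\in\mathcal M(m,Q,\delta)$ and $r\in\mathcal H(s,L)$. Then $\mu$ is within $7\delta$ of a mixture of rounded laws. The corresponding representative $r^\circ$ is within mean distance $22\eta$ of $r$ under every component. The function $\|r-r^\circ\|$ is $s$-Hölder with constant $2L$, so
$$\mathbb E_\mu\|r-r^\circ\|\le22\eta+2L(7\delta)^s\le C\eta.\tag{6}$$

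**The estimators.** Let $\mathcal S=\{\operatorname{sign}(r_1-r_2):r_1,r_2\in\mathcal N\}$. For $u\in\mathcal N$, define
$$\mathcal D(u)=\max_{h\in\mathcal S}\Big|\frac1n\sum_t\langle\xi_t-u(Z_t),h(Z_t)\rangle\Big|.$$
Set $\widehat E=\mathcal D(0)$, choose $\hat r\in\arg\min_{\mathcal N}\mathcal D$, and put $\widehat F(z)=z+\hat r(z)$.

By Theorem 4, the stated sample sizes exceed $C\eta^{-2}(1+\log|\mathcal N|)$. Hoeffding's inequality therefore puts all these averages within $\eta$ of $\mathbb E\langle r-u,h\rangle$, with the stated probability. Validity follows at once. Taking $h=\operatorname{sign}r^\circ$ and using (5) and (6) gives $\widehat E\ge\mathrm{ECE}-C\eta$.

Also $\mathcal D(\hat r)\le\mathcal D(r^\circ)\le C\eta$. With $h=\operatorname{sign}(\hat r-r^\circ)$,
$$\mathbb E_\mu\|\hat r-r^\circ\|\le|\mathbb E_\mu\langle r-\hat r,h\rangle|+|\mathbb E_\mu\langle r-r^\circ,h\rangle|\le C\eta.$$
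Together with (6), this proves Theorem 6.

For Corollary 7, apply Lemma 3(a) to each component. Use $Q=\lceil CK\varepsilon^{-1/s}\rceil$ for part (a), and $Q=\lceil C\kappa\varepsilon^{-2/s}\rceil$ for part (b). ∎

### A.6 Proof of Theorem 8

**Overview of the proof.** We use three priors on residuals. The first perturbs class frequencies. The second hides which predictions affect each class. The third uses a random polynomial whose values at the sample points are nearly independent.

No test exists if the total variation distance between the null and the mixture, plus the prior mass outside the alternative, is less than $1-\alpha-\beta$. For parts (a) and (b) we use the second-moment method (Ingster and Suslina, 2003). The mixture likelihood ratio has second moment
$$\mathbb E(1+[r,\tilde r])^n\le\mathbb Ee^{n[r,\tilde r]},\qquad[r,\tilde r]=\mathbb E_\mu\sum_k\frac{r_k(Z)\tilde r_k(Z)}{Z_k},\tag{7}$$
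where $r,\tilde r$ are independent draws from the prior. It suffices to make (7) close to one. Throughout, $a=C\varepsilon$, which is small when $\varepsilon_0$ is small.

**Part (a).** Let $\sigma_{2i-1}=-\sigma_{2i}$ be independent uniform signs, with $\sigma_K=0$ for odd $K$. Put
$$r_k(z)=az_k(\sigma_k-\langle\sigma,z\rangle).$$
For $a\le1/2$, we have $z+r(z)\in\Delta$. The first two derivatives have norm at most $3a$, and the others vanish. Thus $r\in\mathcal H(s,L)$ for small $a$.

Under $\nu$, $\mathbb EZ_iZ_j=(1+1\{i=j\})/(K(K+1))$. Therefore
$$\mathrm{ECE}\ge a(1-K^{-1}-K^{-1/2})\ge\varepsilon,\qquad[r,\tilde r]=\frac{a^2\langle\sigma,\tilde\sigma\rangle}{K+1}.$$
Since $\cosh y\le e^{y^2/2}$, the right side of (7) is at most $\exp(n^2a^4/K)$. This proves (a).

**A common construction.** Let $B=\lfloor K/9\rfloor$. For $k\le B$ and $i\le3B$, define
$$\bar z_k=\min(z_{2k-1},z_{2k},1/K),\qquad v_i(z)=\operatorname{clip}\big(K(z_{2B+2i-1}-z_{2B+2i})\big).$$
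For $h:\Delta\to[-1,1]^B$, set $r^h_{2k-1}=-r^h_{2k}=a\bar z_kh_k$, with all other coordinates zero. Then $z+r^h(z)\in\Delta$ and $\|r^h\|\le a$. With $\delta=\|z-z'\|$,
$$\|r^h(z)-r^h(z')\|\le2a\delta+\frac{2a}K\|h(z)-h(z')\|,\qquad\|v(z)-v(z')\|\le K\delta.\tag{8}$$

We use two properties of $\nu$. First, swapping the two coordinates that define $v_i$ preserves $\nu$ and flips only that feature. Second, any fixed number of coordinates of $KZ$ converge to independent exponentials. Hence, for large $K$ and distinct $i,i',i''$,
$$\mathbb E\big[\bar Z_k|v_iv_{i'}v_{i''}|\big]\ge c/K.\tag{9}$$

**Part (b).** Draw independent uniform permutations $\pi_1,\pi_2,\pi_3$ of $[B]$, and put
$$h_k=v_{\pi_1(k)}\,v_{B+\pi_2(k)}\,v_{2B+\pi_3(k)}.$$
Each feature is used once. By (8), $r^h$ is $4a$-Lipschitz, and so belongs to $\mathcal H(s,L)$ for small $a$. By (9), $\mathrm{ECE}\ge\varepsilon$.

For two draws, let $X$ count the indices $k$ at which all three pairs of permutations agree. Every other $k$ contributes zero to $[r,\tilde r]$, by the swap symmetry. Thus $[r,\tilde r]\le2a^2X/K$. Using $B!/(B-l)!\ge(B/e)^l$, for $y\ge0$ we have
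$$\mathbb E(1+y)^X=\sum_{l=0}^B\binom Bl y^l\Big(\frac{(B-l)!}{B!}\Big)^3\le\exp(e^2y/B^2).\tag{10}$$
If $n\le K\log B/(4a^2)$, then $y=e^{2na^2/K}-1\le\sqrt B$, and (7) tends to one. This proves the first claim.

For $\mu_\star$, take independent copies $h^{(j)}$ of this construction, and set
$$r(z)=\sum_{j=8B+1}^{9B}\min\{1,(4z_j-2)_+\}\,r^{h^{(j)}}(z).$$
At most one coefficient is nonzero. Thus $z+r(z)\in\Delta$, and $r$ is $8a$-Lipschitz.

Given $J=j$ in this block, $r=r^{h^{(j)}}$, and both the swap symmetry and (9) remain valid. For other values of $J$, $r=0$. Hence $\mathrm{ECE}\ge ca\ge\varepsilon$ and $[r,\tilde r]\le2a^2K^{-2}\sum_jX_j$, with $B$ independent copies $X_j$ of $X$. If $n\le K^2\log B/(4a^2)$, then (10) bounds (7) by $\exp(e^2/\sqrt B)$. This proves the second claim.

**Part (c).** We proceed in four steps.

*Step 1: a Gaussian field.* For $\theta$ on the unit sphere of $\mathbb R^B$, let $G_k(\theta)=\langle g_k,\theta^{\otimes D}\rangle$, $k\in[B]$. Here the $g_k$ are independent tensors with i.i.d. standard Gaussian entries. Each $G_k$ has covariance $\langle\theta,\theta'\rangle^D$.

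For a unit vector $u\perp\theta$, let $\psi(\theta,u)$ be the derivative of $\theta^{\otimes D}$ in direction $u$. With $t=\langle\theta,\theta'\rangle$,
$$\langle\psi(\theta,u),\psi(\theta',u')\rangle=D\langle u,u'\rangle t^{D-1}+D(D-1)\langle u,\theta'\rangle\langle\theta,u'\rangle t^{D-2}.$$
Now $|\langle u,\theta'\rangle|$ and $|\langle\theta,u'\rangle|$ are at most $|\theta-\theta'|_2$. Also, $1-\langle u,u'\rangle t^{D-1}\le(1-\langle u,u'\rangle)+(D-1)(1-t)$. Consequently,
$$|\psi|_2^2=D,\qquad|\psi(\theta,u)-\psi(\theta',u')|_2^2\le D|u-u'|_2^2+3D^2|\theta-\theta'|_2^2.$$

Fix $\theta_0$, and let $\Psi$ be the set of these tensors with $|\theta-\theta_0|_2\le D^{-1/2}$. The Sudakov–Fernique inequality bounds its Gaussian width by $3\sqrt{DB}$. Chevet's inequality (Vershynin, 2018, Section 8.7) then gives
$$\mathbb E\sup_{\psi\in\Psi}\big|(\langle g_k,\psi\rangle)_{k\le B}\big|_2\le C\big(\operatorname{width}(\Psi)+\sqrt B\sup_{\Psi}|\psi|_2\big)\le C\sqrt{DB}.$$
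This supremum is $\sqrt D$-Lipschitz in the Gaussian entries. By Gaussian concentration, for an absolute $C_0$ it is less than $C_0\sqrt{DB}$ with probability at least $1-e^{-K}$.

Let $\mathcal B$ be the closed set where the tangential derivative of $G$ has Euclidean operator norm at least $C_0\sqrt{DB}$. Put $\chi(\theta)=\min\{1,\sqrt D\operatorname{dist}(\theta,\mathcal B)\}$, with $\chi=1$ if $\mathcal B$ is empty. We have shown that
$$\mathbb P(\chi(\theta)<1)\le e^{-K}\quad\text{for each fixed }\theta.\tag{11}$$
For every draw, $\chi\operatorname{clip}(G)$ is $C\sqrt{DB}$-Lipschitz in Euclidean norms. Indeed, its local Lipschitz constant has this bound outside $\mathcal B$ by the product rule, and on $\mathcal B$ because $\chi$ vanishes there.

*Step 2: smoothness.* From now on, $v=(v_1,\dots,v_B)$ and $\theta=v/|v|_2$. Define
$$h(z)=\frac{|v|_2}{\sqrt B}\,\chi(\theta)\operatorname{clip}(G(\theta)),$$
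with $h=0$ when $v=0$. Since $\min(|v|_2,|v'|_2)\,|\theta-\theta'|_2\le|v-v'|_2$, we have
$$|h(z)-h(z')|_2\le C\sqrt D\,|v-v'|_2.$$
Moreover $|v-v'|_2^2\le\min(2K\delta,K^2\delta^2)$. By (8),
$$\|r^h(z)-r^h(z')\|\le Ca\min\{1,\sqrt{D\delta},\sqrt{DK}\,\delta\}\le CaD^{\min(s,1/2)}K^{(s-1/2)_+}\delta^s.$$
The hypothesis on $D$ gives $r^h\in\mathcal H(s,L)$.

*Step 3: separation.* Let $h^\circ$ be defined like $h$, with $\chi$ replaced by one. The ECE of $r^{h^\circ}$ is a sum of $B$ independent variables in $[0,2a/K]$. Each has mean at least $ca/K$, by (9) and $|v|_2/\sqrt B\ge\|v\|/B$. By (11), the cutoff changes the ECE by at most $ae^{-K}$ in expectation. Chebyshev's and Markov's inequalities show that $r^h$ has $\mathrm{ECE}\ge\varepsilon$ with prior probability $1-O(1/K)$.

*Step 4: indistinguishability.* By (11), replacing $h$ with $h^\circ$ changes the mixture law of the sample by at most $ne^{-K}$ in total variation.

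Given the predictions, the vectors $(G_k(\theta_t))_{t\le n}$ are independent $\mathcal N(0,\Gamma)$, with $\Gamma_{tt'}=\langle\theta_t,\theta_{t'}\rangle^D$. If $\Gamma$ is replaced by the identity, the labels have exactly the null law. This holds because each label probability is affine in its own centered perturbation, and those perturbations become independent.

When $\|\Gamma-I\|_{\mathrm F}\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,I)$ is at most $\|\Gamma-I\|_{\mathrm F}^2/2$. By Pinsker's inequality, the conditional total variation distance is at most $2\sqrt B\|\Gamma-I\|_{\mathrm F}$. This bound is trivial in the remaining case.

Given their magnitudes, the coordinates of $v$ have independent uniform signs. Also $\sum_i\theta_i^2\theta_i'^2\le|v|_2^{-2}$. Writing $Z=W/S$, a Chernoff bound for $S>2K$ and Hoeffding's inequality give $\mathbb P(|v|_2^2<cK)\le2e^{-cK}$. For independent $\theta,\theta'$, Khintchine's inequality therefore yields
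$$\mathbb E\langle\theta,\theta'\rangle^{2D}\le\Big(\frac{2D}{cK}\Big)^D+2e^{-cK}\le\Big(\frac{CD}K\Big)^D,$$
where we used $e^{-y}\le(D/y)^D$. Altogether, the total variation distance is at most $3n\sqrt K(CD/K)^{D/2}$. This proves (c). ∎

### A.7 Proof of Theorem 1

Part (a) follows from Theorems 2 and 8(a). Part (b) follows from Theorems 5 and 8(b), once $K$ is large enough that $Q^j\le\log K$.

For the upper bound in (c), Kantorovich duality and Lemma 9 bound the Wasserstein distance from $\mu$ to $\nu$ by
$$\nu_u\sup_{\operatorname{Lip}(\varphi)\le1}\mathbb E_\nu|\varphi-\mathbb E_\nu\varphi|\le C/\sqrt K.$$
Lemma 3(a) then gives $\mu\in\mathcal M(1,Q,c\varepsilon^{1/s})$ for $Q=\lceil C\varepsilon^{-2/s}\rceil$ and large $K$. Apply Theorem 6 with $K\ge Q$, and reject when $\widehat E>\varepsilon/2$.

For the lower bound, take $D=\lfloor c\varepsilon^{-1/s}\rfloor$ in Theorem 8(c). For small $\varepsilon_0$ we have $D\ge4$, and for large $K$ the resulting bound exceeds $K^{D/8}$. ∎
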